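# Critical Speeds for Flow Time Scheduling with Non-Uniform Testing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with testing, a job is either run for a known upper limit or first tested, which takes time and reveals a possibly shorter processing time. We study jobs that arrive over time at a single preemptive machine, and determine how much faster than the offline optimum the machine must be to allow a constant competitive ratio for total flow time. For deterministic algorithms this critical speed is $3/2$ with uniform testing times and the golden ratio $\varphi$ with non-uniform ones. More precisely, there is a sequence of speeds $\frac43,\frac32,\frac{11}7,\frac85,\frac{29}{18},\dots$ converging to $\varphi$. At every fixed speed strictly between two consecutive terms, we determine the best deterministic ratio up to a constant factor, as a function of the spreads of the testing times and upper limits. For randomized algorithms against an oblivious adversary the critical speed is $4/3$, and below it the ratio is linear in the number of jobs. For maximum flow time the critical speed is $4/3$ even without randomization. The behavior exactly at the threshold speeds is left open.

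## 1 Introduction

A server can often spend some time finding out whether a task has a cheaper solution. It may try to compress a file before sending it, or optimize a program before running it. Dürr et al. [7] modeled this as *scheduling with testing*, with tests of unit length. Albers and Eckl [1] allowed each job its own testing time. They showed that this costs nothing for the makespan: the best competitive ratios remain $\varphi\approx1.618$ for deterministic and $4/3$ for randomized algorithms. For the sum of completion times, their bounds leave open whether non-uniform tests make the problem harder.

In applications such as file transfer and database access, requests arrive over time and the relevant cost is the time they spend in the system. Every wrong testing decision then creates extra work, and this work accumulates. Lindermayr et al. [12] showed that no deterministic algorithm is constant-competitive for total flow time, even with unit tests. We therefore ask how much spare capacity is needed to absorb the mistakes.

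The makespan results suggest that a deterministic algorithm needs speed $\varphi$. However, arrivals carry information. If the offline optimum keeps up with a stream of jobs, then their total optimal running time is not much larger than the time that has passed. An algorithm that waits a little can use this bound to make better testing decisions. The adversary can in turn hide the information by mixing jobs of very different sizes. We solve this trade-off and find that the answer depends on how non-uniform the testing times are.

### 1.1 Problem Statement

There are $n$ jobs and one machine. Job $j$ appears at its release date $r_j\ge0$, together with its testing time $t_j>0$ and its upper limit $u_j>0$. When an algorithm first starts $j$, it decides irrevocably whether to test it. An untested job needs $u_j$ units of work. A test needs $t_j$ units and reveals $p_j\in[0,u_j]$, after which the execution needs $p_j$ units. Tests and executions are called *operations*. They may be preempted, and the machine may be shared as in Round Robin.

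We write $p_j^A\in\{u_j,\,t_j+p_j\}$ for the work the algorithm spends on $j$. The optimal running time is $\rho_j=\min(u_j,t_j+p_j)$, and $\rho(J)=\sum_{j\in J}\rho_j$. A job completed at time $C_j$ has flow time $F_j=C_j-r_j$. Our main objective is the total flow time $\sum_jF_j$, which equals the integral over time of the number of released, unfinished jobs. We also consider $\max_jF_j$.

The algorithm has *speed* $s\ge1$, meaning that it performs $s$ units of work per unit of time. Its cost ALG is compared with the cost OPT of an optimal offline schedule at speed 1. Randomized algorithms face an oblivious adversary. The *critical speed* is the infimum of the speeds that allow a constant competitive ratio. We measure the spread of an instance by

$$T=\frac{\max_jt_j}{\min_jt_j},\qquad P=\frac{\max_j\max(t_j,u_j)}{\min_jt_j}.$$

Thus $P\ge T\ge1$, and uniform tests are the case $T=1$. Constants in asymptotic notation may depend on $s$.

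### 1.2 Related Work

Explorable uncertainty goes back to Kahan [8]. Most work on scheduling with testing assumes that all jobs are present at time 0. For the sum of completion times with general tests, Krekelberg et al. [11] improved the ratios of [1] to $2.3166$ (deterministic) and $2.1523$ (randomized). Buld and Schulz [4] extended these ratios to weighted jobs. Rozhoň [13] found the exact asymptotic ratios for unit tests with a common upper limit. These results do not separate uniform from non-uniform tests. Parallel machines are studied in [2, 4] and obligatory tests in [6].

The closest work is by Lindermayr et al. [12], who consider total flow time at speed 1. They give a constant-competitive algorithm for obligatory tests. For the optional tests studied here, they prove a deterministic lower bound of $\Omega(n^{1/3})$.

Speed augmentation is due to Kalyanasundaram and Pruhs [9], who showed that speed $1+\varepsilon$ allows a constant ratio without knowledge of the processing times. Combining their result with the golden ratio rule of [1, 7] immediately gives a constant ratio for $s>\varphi$. We know of no earlier constant ratio for optional tests at a speed below $\varphi$.

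We borrow several general ideas. Collecting arrivals while the previous batch is served is a technique of Shmoys et al. [14]. Exploiting a known bound on the optimum is familiar from bin stretching [3]. Bounding arrivals and leftover service on all intervals is the approach of network calculus [5]. The priority $t_j+p_j$ for a tested job appears in [11].

### 1.3 Contribution

Table 1 lists the critical speeds. The upper bound $\varphi$ follows from earlier work, as just explained. We prove all the bounds in the table.

**Table 1.** Critical speeds

| Objective | Uniform tests | General tests |
|---|---|---|
| $\sum F_j$, deterministic | $3/2$ | $\varphi$ |
| $\sum F_j$, randomized | $4/3$ | $4/3$ |
| $\max F_j$, deterministic or randomized | $4/3$ | $4/3$ |

In particular, for $3/2<s<\varphi$ the deterministic ratio for total flow time is constant with uniform tests and unbounded with general tests.

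Our main result gives the order of this ratio. Define

$$\Phi(0)=\tfrac43,\qquad \Phi(\lambda)=1+\frac{\lambda}{1+\lambda}\quad(1\le\lambda\le\varphi),$$

and let $s_0=1$, $s_1=4/3$ and $s_{m+2}=\Phi(s_m)$. This sequence increases to $\varphi$. Its even terms are quotients of consecutive Fibonacci numbers, and its odd terms are quotients of consecutive Lucas numbers. For $m\ge1$ put

$$R_m(T,P)=\min\left\{T^{1/\lfloor m/2\rfloor},\,P^{1/\lceil m/2\rceil}\right\},$$

where the first term is omitted if $m=1$.

**Main result** (Theorems 1 and 2). *For $m\ge1$ and $s_m<s<s_{m+1}$, the best deterministic competitive ratio for total flow time at speed $s$ is $\Theta(R_m(T,P))$.*

The algorithm knows only $s$, while the lower bound holds even if $T$ and $P$ are announced. Table 2 shows the first cases. Its first row, from Theorem 4, strengthens the $\Omega(n^{1/3})$ bound of [12] to a tight bound that also holds with randomization.

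**Table 2.** Best deterministic ratio for total flow time

| Speed | Ratio |
|---|---|
| $1\le s<4/3$ | $\Theta(n)$, already for $T=1$, $P=2$ |
| $4/3<s<3/2$ | $\Theta(P)$ |
| $3/2<s<11/7$ | $\Theta(T)$ |
| $11/7<s<8/5$ | $\Theta(\min\{T,P^{1/2}\})$ |
| $8/5<s<29/18$ | $\Theta(T^{1/2})$ |
| $\vdots$ | $\vdots$ |
| $s>\varphi$ | $\Theta(1)$ |

Both bounds rest on one exchange rate. Suppose that larger jobs require $\lambda$ units of our capacity for each unit the optimum can give them. Then adding a class of much smaller uncertain jobs raises the required rate to $\Phi(\lambda)$. Our algorithm achieves this rate without observing the optimum, and our adversary enforces it.

Section 2 treats deterministic algorithms and Section 3 randomized ones. Section 4 deals with the maximum flow time. Three auxiliary statements are proved in the appendix.

## 2 Deterministic Setting

We first show how to process one batch of jobs, given a guess for its optimal running time. We then stack several batch processes into an online algorithm, and finally prove the matching lower bound.

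### 2.1 Testing a Batch with a Budget

Using *threshold* $\alpha\ge1$ means testing exactly the jobs with $u_j>\alpha t_j$. Part (a) of the next statement is from [1, 7]. Part (b) is a variant of their randomized makespan bound.

**Proposition 1.**

*(a) Threshold $\alpha$ gives $p_j^A\le\max(\alpha,1+1/\alpha)\,\rho_j$.*

*(b) If $\alpha=\max(1,U)$ with $U$ uniform on $[0,3]$, then $E[p_j^A]\le\frac43\rho_j$.*

Algorithm 1 receives a set $J$ of released jobs, a *budget* $B\ge0$ and a *price* $\lambda\in\{0\}\cup[1,\varphi]$. Let $W(\alpha)$ be the total work that $J$ requires under threshold $\alpha$. This value is known as soon as the corresponding tests are done.

> **Algorithm 1: BATCH$(J,B,\lambda)$**
>
> 1. If $\lambda=0$, let $\alpha$ run in decreasing order through the set consisting of $1$ and the ratios $u_j/t_j\in[1,3]$. For each $\alpha$, test all jobs with $u_j>\alpha t_j$ that are not yet tested. Stop once $W(\alpha)\le\frac43B$ or $\alpha=1$.
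> 2. If $\lambda\ge1$, let $\mu=1+1/\lambda$ and $h_j=\min(u_j,\mu t_j)-\lambda t_j$. If $\sum_{j\in J}h_j\le(\Phi(\lambda)-\lambda)B$, test with threshold $\mu$. Otherwise test with threshold $\Phi(\lambda)$.
> 3. Execute all jobs of $J$.

**Lemma 1 (Batch Lemma).** *Suppose that $\lambda=0$ or that $u_j>t_j$ for all $j\in J$. The total work $W$ of BATCH$(J,B,\lambda)$ is at most $3\rho(J)$. If $\rho(J)\le B$, then also*

$$\Phi(\lambda)B-W\ \ge\ \lambda\,(B-\rho(J)).$$

The proof is in Appendix A.2. To read the inequality, let the optimum have capacity $B$ and the algorithm capacity $\Phi(\lambda)B$. After both have finished $J$, the algorithm has at least $\lambda$ times as much capacity left as the optimum.

### 2.2 The Layered Algorithm and Proof of the Upper Bound

The algorithm has the following parameters:

- an integer $k\ge0$ and a power of two $c\ge2$;
- prices $\sigma_k\in\{0,1\}$ and $\sigma_{i-1}=\Phi(\sigma_i)$ for $1\le i\le k$, where $\sigma_0=1$ if $k=0$;
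- small numbers $\gamma,w>0$, chosen below.

On release, a job either becomes *direct* or joins one of the *groups* $G_1,\dots,G_k$. A job may join $G_i$ only if $u_j>t_j$ and $c^{i-1}\le t_j\le c^i$. For a direct job, the testing decision is made at once. Each application will specify these choices.

Every operation has a *key*. For a direct job, the key is $u_j$ for an untested execution, $t_j$ for a test, and $t_j+p_j$ for an execution after a test. All operations in $G_i$ have key $c^i$.

We sort the direct operations into *layers* $D_0,\dots,D_k$ by cutting the keys at $c,c^2,\dots,c^k$. A key equal to $c^i$ goes to $D_{i-1}$. Each group is also a layer.

> **Algorithm 2: Layered Batching**
>
> *Priorities.* At every moment, offer the machine to the layers in the order $D_0,G_1,D_1,\dots,G_k,D_k$ until one of them uses it. A direct layer runs its available operation of smallest key, if there is one. A group works on its current batch, if that batch is unfinished.
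>
> *Batches of $G_i$.* Start with $\tau_0=0$ and the window $I_0=\{0\}$. For $q=0,1,2,\dots$:
>
> 1. Let $J_q$ be the jobs of $G_i$ released in $I_q$. Let $a_q$ be the capacity (time multiplied by $s$) offered to $G_i$ during $I_q$.
> 2. At time $\tau_q$, start BATCH$(J_q,B_q,\sigma_i)$ with $B_q=(1-\gamma)a_q/\sigma_{i-1}$.
> 3. Let $\tau_{q+1}$ be the first time at which $J_q$ is complete and the capacity offered since $\tau_q$ is at least $\max\{(1-\gamma)a_q,w\}$. Set $I_{q+1}=(\tau_q,\tau_{q+1}]$.

If $W_q$ denotes the work spent on $J_q$, then

$$a_{q+1}=\max\{W_q,\ (1-\gamma)a_q,\ w\}.\tag{1}$$

So windows shrink slowly while the budgets suffice, and they grow when a batch is expensive.

**Theorem 1.** *For every $m\ge1$ and $s>s_m$, there is a deterministic algorithm of speed $s$ that is $O(R_m(T,P))$-competitive for total flow time. It does not need to know $T$, $P$ or $n$. For $s>\varphi$ there is a deterministic $O(1)$-competitive algorithm.*

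We prepare the proof with two lemmas that hold for all admissible choices of direct jobs and their tests. Fix $v\ge1$ with $\sigma_0v<s$. If $\sigma_k=0$, assume that $D_k$ is empty. The constants in both lemmas depend only on $s,v,k$ and $\sigma_k$.

From now on, $x$ ranges over the numbers $2^i$ with $i\in\mathbb Z$. We define the *volume* $b_j^x$ of a job as follows. For a direct job, it is the total length of its operations with key at most $x$. For $j\in G_i$, it is $\rho_j$ if $c^i\le x$, and $0$ otherwise. For a time $y$ and a constant $\delta\in(0,1]$, let

$$V^x(y)=\sup_{0\le z\le y}\Big(\sum_{j:\,r_j\in[z,y]}b_j^x-v(y-z)\Big),\qquad \bar V^x(y)=\sup_{0\le z\le y}\big(V^x(z)-\delta(y-z)\big).$$

Thus $V^x$ is the backlog of a machine of speed $v$ that processes the volumes, and $\bar V^x$ is a slowly decreasing envelope of it. Put $\Lambda^x=\bar V^x+w$ for $x\ge1$, and $\Lambda^x=\bar V^x$ for $x<1$.

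**Lemma 2 (Delay Lemma).** *There are constants $\gamma,\delta\in(0,1)$ and $K>0$ such that the following holds for all $w$, $x$ and $y$. Every released job that has unfinished work of key at most $x$ at time $y$ was released in $[y-K\Lambda^x(y),\,y]$.*

The proof, in Appendix A.3, passes a lower bound on the available capacity from each layer to the next. We use these values of $\gamma$ and $\delta$, and set $w=1/(4c(vK+1))$.

**Lemma 3.** *Layered Batching satisfies*

$$\mathrm{ALG}\le O(c)\sum_x\frac1x\int_0^\infty V^x(y)\,dy.$$

*Proof.* Let $N(y)$ be the number of unfinished jobs at time $y$. Assign each of them to the smallest $x$ that is at least its current key. A job assigned to $x$ has $b_j^x\ge x/c$. Indeed, a direct job has volume more than $x/2$, and a job of $G_i$ has $\rho_j\ge t_j\ge c^{i-1}$.

By Lemma 2 and the definition of $V^x$, the jobs assigned to $x$ have total volume at most $(vK+1)\Lambda^x(y)$. Since $\sum_{x\ge1}w/x=2w$, we obtain

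$$N(y)\le c(vK+1)\sum_x\frac{\bar V^x(y)}x+\frac12.$$

As $N(y)$ is an integer, we may drop the term $\frac12$ after doubling the first term.

It remains to show $\int\bar V^x\le(v/\delta)\int V^x$. Between release dates, $V^x$ and $\bar V^x$ decrease at rates $v$ and $\delta$ as long as they are positive. Mark the values just before and after a release date by $-$ and $+$. Summing over the release dates gives

$$\int V^x=\frac1{2v}\sum(V_+^2-V_-^2),\qquad\int\bar V^x=\frac1{2\delta}\sum(\bar V_+^2-\bar V_-^2).$$

We have $V_+\ge V_-$, $\bar V_-\ge V_-$ and $\bar V_+=\max(\bar V_-,V_+)$. Hence each term of the second sum is at most the corresponding term of the first. ∎

Two observations connect this bound to the optimum. Let $F_j^*$ be the flow times in an optimal schedule. For any $v'>0$ and any numbers $0\le b_j\le v'\rho_j$,

$$\int_0^\infty\sup_{0\le z\le y}\Big(\sum_{j:\,r_j\in[z,y]}b_j-v'(y-z)\Big)dy\ \le\ \sum_jb_jF_j^*.\tag{2}$$

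To see this, note that the jobs released in $[z,y]$ and finished by the optimum by time $y$ contribute at most $v'(y-z)$. So the supremum is at most the sum of $b_j$ over the optimum's unfinished jobs at time $y$.

Second, no direct operation is longer than its key. Summing one geometric series for each operation gives

$$\sum_xb_j^x/x\le4\qquad\text{for every direct job } j.\tag{3}$$

*Proof of Theorem 1.* For $s>\varphi$, take $k=0$, $c=2$ and $v=\varphi$, and use threshold $\varphi$. Then $b_j^x\le v\rho_j$ by Proposition 1(a). Lemma 3, (2) and (3) give $\mathrm{ALG}=O(\mathrm{OPT})$.

**Known ranges.** Suppose that, after scaling, we know $t_j\in[1,T]$ for all $j$. Alternatively, suppose that we know $t_j\in[1,P]$ and $u_j\le P$. We use one version of the algorithm for each case.

- The *$T$-version* requires $m\ge2$. It takes $k=\lfloor m/2\rfloor$, $\sigma_k=1$ and the smallest admissible $c$ with $c^k\ge T$. Then $\sigma_0=s_{2k}\le s_m$.
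- The *$P$-version* takes $k=\lceil m/2\rceil$, $\sigma_k=0$ and the smallest admissible $c$ with $c^k\ge2P$. Then $\sigma_0=s_{2k-1}\le s_m$, and $D_k$ is empty.

Choose $\eta\in(0,\frac12]$ such that $v=1+\eta$ satisfies $\sigma_0v<s$. A job with $u_j\le t_j$ is direct and untested. A job with $u_j>t_j/\eta$ is direct and tested. Every other job joins a group according to its testing time.

In all cases $b_j^x\le v\rho_j$. A job of $G_i$ has

$$\sum_xb_j^x/x=2\rho_j/c^i\le2u_j/t_j\le2/\eta,$$

and by (3) the bound $2/\eta$ also holds for direct jobs. Lemma 3 and (2) give $\mathrm{ALG}\le O(c)\cdot\mathrm{OPT}$. The two versions therefore achieve the two terms of $R_m(T,P)$.

**Unknown ranges.** Fix $s'$ with $s_m<s'<s$. Let $\hat T$ and $\hat P$ be the spreads of the jobs seen so far, with numerators rounded up and denominators rounded down to powers of two. Then $\hat T\le4T$ and $\hat P\le4P$, and each of the two at least doubles whenever it changes.

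We work in phases. Phase $i$ starts a new run, at speed $s'$, of the version that attains the current value $X_i=R_m(\hat T,\hat P)$. This run receives all new jobs until one of them changes the parameter that it uses. That job opens the next phase.

The values $X_i$ are non-decreasing. Among three consecutive phases, two use the same version, so $X_{i+2}\ge2^{1/m}X_i$. Hence there is a constant $C\ge1$ with $\sum_{i<l}X_i\le CX_l$ for all $l$.

During phase $l$, each earlier run $i$ continues in slow motion at speed $(s-s')X_i/(CX_l)$. The total speed used is at most $s$. Let $X=O(R_m(T,P))$ be the value of the last phase. An earlier run receives no more jobs, so slowing it down stretches its flow times by a factor of $O(X/X_i)$.

Run $i$ thus costs $O(X)\cdot\mathrm{OPT}_i$, where $\mathrm{OPT}_i$ is the optimum for its jobs alone. Restricting an optimal schedule to each phase shows $\sum_i\mathrm{OPT}_i\le\mathrm{OPT}$. ∎

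### 2.3 A Matching Lower Bound

When the algorithm tests a job, the adversary makes the test useless. When it does not test, the optimum saves time, and the adversary invests the savings in larger jobs.

**Theorem 2.** *Fix $m\ge1$ and $1\le s<s_{m+1}$. For all $P\ge T\ge1$, every deterministic algorithm of speed $s$ has competitive ratio $\Omega(R_m(T,P))$ for total flow time on instances with spreads at most $T$ and $P$. This holds even if the algorithm knows $T$ and $P$.*

*Proof.* A single job gives ratio at least $1/s$, so we may assume $P\ge2$. Let $k=\lceil m/2\rceil$ and $c=\lfloor R_m(T,P/2)\rfloor\ge1$. In this proof, put $\sigma_k=1$ if $m$ is odd and $\sigma_k=4/3$ if $m$ is even, and let $\sigma_i=\Phi(\sigma_{i+1})$. Then $\sigma_0=s_{m+1}$.

**Construction.** The adversary releases *items* of levels $0,\dots,k$. An item of level $i$ has a nominal size $d_i$ with $c^i<d_i\le3c^i$.

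- For $i<k$, an item is one job with $t_j=c^i$ and $u_j=d_i=(1+1/\sigma_{i+1})c^i$. It gets $p_j=u_j$ if the algorithm tests it, and $p_j=0$ otherwise.
- If $m$ is odd, an item of level $k$ is one job with $t_j=1$ and $u_j=p_j=d_k=2c^k$.
- If $m$ is even, an item of level $k$ is a pair of jobs with $t_j=c^k$ and $u_j=2c^k$, and $d_k=3c^k$. The job started first (ties broken arbitrarily) gets $p_j=u_j$ if it is tested and $p_j=0$ otherwise. The second job gets the other of these two values.

The spreads are at most $T$ and $P$. An item of level $k$ has optimal running time $d_k$ and costs the algorithm at least $\sigma_kd_k$. For a pair, this cost is at least $3c^k+c^k$ or at least $2c^k+2c^k$.

Let $\beta=1-s/\sigma_0>0$ and $M=\lceil12(k+1)c^{k+1}/\beta\rceil$. Each level $i\ge1$ has an account $e_i$, initially zero. Items are released by two rules. If both apply at the same time, the first is applied first.

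1. When the algorithm completes an untested job $j$ of level $i<k$, the *refund* $u_j-t_j\le c^i$ is added to $e_{i+1}$. If now $e_{i+1}\ge d_{i+1}$, we subtract $d_{i+1}$ and release one item of level $i+1$.
2. At each of the times $0,d_0,\dots,(M-1)d_0$, we release an item of level 0 if the algorithm has fewer than $c$ unfinished items. Otherwise this time is *blocked*.

The rules maintain $e_i<d_i$. Only the second rule can increase the number of unfinished items, so this number never exceeds $c$. The algorithm is deterministic, so the process defines a fixed instance, with at most $(k+2)M$ jobs.

**Cost of the algorithm.** Let $N_i$ be the number of unfinished items of level $i$, and consider

$$\Psi=(\text{work spent on completed items})+\sum_{i=0}^k\sigma_id_iN_i+\sum_{i=1}^k\sigma_ie_i.$$

A release at level 0 raises $\Psi$ by $\sigma_0d_0$. Other releases leave $\Psi$ unchanged, and completions at level $k$ do not decrease it. For a job of level $i<k$ we have

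$$t_j+u_j=u_j+\sigma_{i+1}(u_j-t_j)=\sigma_id_i,$$

so its completion leaves $\Psi$ unchanged, whether or not it was tested.

Let $M'$ be the number of items of level 0. All prices are less than 2, so at time $Md_0$ we obtain

$$\sigma_0d_0M'\le\Psi\le sMd_0+6(c+k)c^k.$$

Hence $M'\le(1-\beta)M+6(k+1)c^{k+1}\le(1-\beta/2)M$, and at least $\beta M/2$ times are blocked. Throughout the interval of length $d_0$ before a blocked time, the algorithm has $c$ unfinished items. Thus $\mathrm{ALG}\ge\beta cM/2$.

**Cost of the optimum.** Fix a closed interval $I$. Let $n_l$ be the number of items of level $l$ released in $I$, and let $f_l$ be the total refund that these items eventually produce. Their optimal running time is exactly $d_ln_l-f_l$.

At most $c$ items are unfinished just before $I$. Therefore

$$d_0n_0\le|I|+d_0,\qquad d_ln_l\le d_l+f_{l-1}+c\cdot c^{l-1}\quad(l\ge1).$$

Summing these inequalities shows that the items of levels $0,\dots,i$ released in $I$ have optimal running time at most $|I|+4(i+1)c^i$.

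Consider the offline schedule that always serves the lowest level, and serves each level in order of release. Its backlog in levels $0,\dots,i$ never exceeds $4(i+1)c^i$. Each job of level $i$ has $\rho_j\ge c^i$, and at most one of them is partly processed. So this schedule has $O(k^2)$ unfinished jobs at all times.

Every item above level 0 is paid for by refunds, so the total work of the schedule is at most $d_0M$. It follows that $\mathrm{OPT}=O(k^2M)$, and the ratio is $\Omega(c)=\Omega(R_m(T,P))$. ∎

**Corollary 1.** *For deterministic algorithms and total flow time, the critical speed is $3/2$ with uniform tests and $\varphi$ with general tests.*

*Proof.* For uniform tests, use Theorem 1 with $m=2$ and Theorem 2 with $m=1$. For general tests, use the last claim of Theorem 1, together with Theorem 2 and $s_m\to\varphi$. ∎

## 3 Randomized Setting

With random bits, batches are not needed. The algorithm *Random Threshold* draws an independent threshold for each job as in Proposition 1(b), and always runs the available operation of smallest key. This is Layered Batching with $k=0$ and $c=2$.

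**Theorem 3.** *For every $s>4/3$, Random Threshold is $O(1)$-competitive for total flow time, with arbitrary testing times.*

*Proof.* Choose $\varepsilon>0$ with $v=\frac43+\varepsilon<s$. Lemma 3 holds for every outcome of the random choices. Put $Z_j^x=b_j^x-E[b_j^x]$. For fixed $x$, these variables are independent and have mean zero.

Define a process $Y^x$ that starts at 0 and decreases at rate $\varepsilon$ while it is positive. At the release of $j$, it is replaced by $\max(0,Y^x+Z_j^x)$. Simultaneous releases are handled in a fixed order. For all $z\le y$, we have $Y^x(y)\ge\sum_{r_j\in[z,y]}Z_j^x-\varepsilon(y-z)$. Hence

$$V^x(y)\le\sup_{0\le z\le y}\Big(\sum_{j:\,r_j\in[z,y]}E[b_j^x]-\tfrac43(y-z)\Big)+Y^x(y).$$

Proposition 1(b) gives $E[b_j^x]\le\frac43\rho_j$. By (2) and (3), the first term contributes at most $4\,\mathrm{OPT}$ to the sum in Lemma 3.

For the second term we use a second moment argument in the style of Kingman [10]. The integral of $Y^x$ equals $1/(2\varepsilon)$ times the sum of the jumps of $(Y^x)^2$. The jump caused by $j$ is at most $2Y_-Z_j^x+(Z_j^x)^2$, where the previous value $Y_-$ is independent of $Z_j^x$. Its expectation is therefore at most $E[(b_j^x)^2]$. Using $b_j^x\le p_j^A$ and (3), we get

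$$\sum_x\frac1x\,E\int Y^x\le\frac1{2\varepsilon}\sum_jE\Big[p_j^A\sum_x\frac{b_j^x}x\Big]\le\frac8{3\varepsilon}\sum_j\rho_j\le\frac8{3\varepsilon}\,\mathrm{OPT}.$$

The theorem now follows from Lemma 3. ∎

The lower bound repeats the hard single-job makespan instance of [7] over time.

**Theorem 4.** *Let $1\le s<4/3$. Every randomized algorithm of speed $s$ has competitive ratio $\Omega(n)$ for total flow time and $\Omega(n/\log n)$ for maximum flow time, even if $t_j=1$ and $u_j=2$ for all jobs. For total flow time, a deterministic algorithm achieves ratio $O(n)$ on all instances.*

*Proof.* Choose $d$ with $3/2<d<2/s$, and put $\kappa=d-3/2$. Job $j$ is released at time $jd$. The values $p_j$ are independent and uniform on $\{0,2\}$, so $\rho_j$ is uniform on $\{1,2\}$.

If the offline schedule serves the jobs in order of release, job $j$ waits for time $\max_{0\le l<j}(\rho_{j-l}+\dots+\rho_{j-1}-ld)$. By Hoeffding's inequality, this exceeds $y\ge0$ with probability at most

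$$\sum_{l\ge1}e^{-2(\kappa l+y)^2/l}=O(e^{-4\kappa y}).$$

So the expected optimum is $O(n)$ for total flow time and $O(\log n)$ for maximum flow time.

A deterministic algorithm decides on job $j$ independently of $p_j$, and both options cost 2 in expectation. At time $y\le nd$, its expected unfinished work is thus at least $(2/d-s)y-2$. No job needs more than 3 units of work, so the expected total flow time is $\Omega(n^2)$. The expected last completion time is at least $2n/s=nd+\Omega(n)$, so the expected maximum flow time is $\Omega(n)$. Yao's principle [15] gives both lower bounds.

For the upper bound, use threshold $\varphi$ and never idle while a job is waiting. The machine is busy for at most $\varphi\sum_j\rho_j\le\varphi\,\mathrm{OPT}$ time units, with at most $n$ unfinished jobs at any moment. ∎

## 4 Optimal Speed for Minimizing the Maximum Flow Time

For this objective, small jobs may wait as long as large ones. A single batch process then suffices, and a deterministic algorithm reaches the randomized critical speed.

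**Theorem 5.** *For every $s>4/3$, there is a deterministic algorithm of speed $s$ that is $\frac{18s}{3s-4}$-competitive for maximum flow time with arbitrary testing times. It never interrupts an operation. For $s<4/3$, no randomized algorithm is constant-competitive, even with uniform tests.*

*Proof.* The lower bound is part of Theorem 4.

For the upper bound, let window $I_0$ consist of the first release date, so that its length is $L_0=0$. At the end of window $I_q$, run BATCH$(J_q,\frac34sL_q,0)$ on the jobs $J_q$ released in it. If this takes work $W_q$, the next window has length $L_{q+1}=\max(L_q,W_q/s)$.

Let $F$ be the optimal maximum flow time and let $\varepsilon=\frac34s-1$. The optimum finishes $J_q$ within time $F$ after the end of $I_q$, so $\rho(J_q)\le L_q+F$.

If $L_q\ge F/\varepsilon$, then $\rho(J_q)\le\frac34sL_q$. Lemma 1 gives $W_q\le sL_q$, and hence $L_{q+1}=L_q$. If $L_q<F/\varepsilon$, then Lemma 1 gives $L_{q+1}\le3(L_q+F)\le3(1+1/\varepsilon)F$.

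By induction, every window has length at most $3(1+1/\varepsilon)F$. Each job is completed in the window following its release. Its flow time is therefore at most $6(1+1/\varepsilon)F=\frac{18s}{3s-4}F$. ∎

## 5 Conclusion

We determined the critical speeds of single-machine scheduling with testing for total and maximum flow time. Non-uniform tests raise the deterministic critical speed for total flow time from $3/2$ to $\varphi$. Between consecutive speeds $s_m$, we found the order of the best deterministic ratio in terms of $T$ and $P$.

Several questions remain. Our upper and lower bounds do not meet at the speeds $s_m$ themselves, and we have not optimized how the constants depend on $s$. The instances of Theorem 2 give a lower bound of $\Omega(n^{1/(\lceil m/2\rceil+1)})$ in terms of the number of jobs, for which we have no matching upper bound. It would also be interesting to find the critical speeds on parallel machines.

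## A Proofs

### A.1 Proof of Proposition 1

(a) An untested job has $u_j\le\alpha\min(u_j,t_j)\le\alpha\rho_j$. A tested job has $t_j+p_j\le(1+1/\alpha)u_j$, and hence $t_j+p_j\le(1+1/\alpha)\rho_j$.

(b) Let $r=u_j/t_j$. If $r\le1$, the job is not tested and $p_j^A=\rho_j$. If $r\ge3$, it is tested with probability 1, and $t_j+p_j\le\frac43\rho_j$.

Otherwise it is tested with probability $r/3$. If $\rho_j=u_j$, then $E[p_j^A]\le u_j+\frac r3t_j=\frac43\rho_j$. If $\rho_j=t_j+p_j$, then $u_j\le r\rho_j$, and so

$$E[p_j^A]\le\Big(\frac r3+\Big(1-\frac r3\Big)r\Big)\rho_j=\frac{4-(r-2)^2}3\,\rho_j\le\frac43\rho_j.\qquad∎$$

### A.2 Proof of Lemma 1

The procedure always ends with the tests of some threshold in $[1,3]$. So $W\le3\rho(J)$ by Proposition 1(a). Now assume $\rho(J)\le B$.

Let $\lambda=0$. Apply Proposition 1(b) with one common random threshold for all jobs. It shows that some $\alpha\in[1,3]$ has $W(\alpha)\le\frac43\rho(J)\le\frac43B$. The candidates in Step 1 produce every set of tests that arises from a threshold in $[1,3]$. Hence the procedure stops with $W\le\frac43B$.

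Now let $1\le\lambda\le\varphi$ and put $\sigma=\Phi(\lambda)$. We have

$$\lambda\le\sigma\le\mu\le\lambda+1,\qquad\lambda\mu=\lambda+1,\qquad(\lambda+1)\sigma=2\lambda+1.$$

Also $\rho_j\ge t_j$ for all $j\in J$.

*Threshold $\mu$ gives $p_j^A-\lambda\rho_j\le h_j$.* For an untested job, the left side is at most $u_j-\lambda t_j=h_j$. For a tested job, $h_j=(\mu-\lambda)t_j\ge0$. If $\rho_j=t_j+p_j$, the left side is at most 0. If $\rho_j=u_j$, it is at most

$$t_j-(\lambda-1)u_j\le t_j-(\lambda-1)\mu t_j=h_j.$$

*Threshold $\sigma$ gives $\lambda p_j^A+h_j\le(\lambda+1)\rho_j$.* For an untested job, $u_j\le\sigma t_j$, so the left side is $(\lambda+1)u_j-\lambda t_j\le(\lambda+1)t_j$. For a tested job, the left side is $\lambda p_j+\min(u_j,\mu t_j)$. This is at most $(\lambda+1)u_j$ and also at most $(\lambda+1)(t_j+p_j)$.

The claim of the lemma is $W\le\lambda\rho(J)+(\sigma-\lambda)B$. If $\sum_jh_j\le(\sigma-\lambda)B$, it follows by summing the first inequality. Otherwise we sum the second inequality and use $\lambda+1=\lambda^2+(\lambda+1)(\sigma-\lambda)$ together with $\rho(J)\le B$:

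$$\lambda W\le(\lambda+1)\rho(J)-(\sigma-\lambda)B\le\lambda^2\rho(J)+\lambda(\sigma-\lambda)B.$$

Dividing by $\lambda$ completes the proof. ∎

### A.3 Proof of Lemma 2

Set

$$\varepsilon=\frac{s/\sigma_0-v}{2k+1},\qquad\gamma=\frac{\varepsilon}{2s}.$$

Below we impose finitely many positive upper bounds on $\delta<1$. None of the other constants depends on $\delta$, $w$, $c$ or $x$, so $\delta$ can be chosen last.

Fix $x$ and write $\Lambda=\Lambda^x$. Operations with key above $x$ do not affect those with key at most $x$, so we ignore them. This leaves an initial segment of at most $2k+1$ layers. If $\sigma_k=0$, we also omit the empty layer $D_k$.

The volume of a direct operation is its length, and the volume of a grouped job is $\rho_j$. All volume is counted at the release date of its job. Let $b(I)$ be the total volume released in $I$. For $I=(z,y]$ or $I=[z,y]$, the definitions give

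$$b(I)\le v|I|+\Lambda(y),\qquad\Lambda(z)\le\Lambda(y)+\delta|I|.\tag{4}$$

**The invariant.** Consider the $\ell$-th layer. Let $A(I)$ be the capacity offered to it during $I$. Let $f(I)$ be the volume of all earlier layers released in $I$, and $g(I)$ its own volume released in $I$. Let $\sigma=\sigma_i$ if the layer is $D_i$ or $G_{i+1}$, and let $\theta=s/\sigma_0-(\ell-1)\varepsilon$. Then $\sigma\ge1$ and $v+\varepsilon\le\theta\le s$.

We show by induction on $\ell$ that there is a constant $C\ge0$ with

$$A(I)/\sigma\ \ge\ \theta|I|-f(I)-C\Lambda(y)\qquad\text{for all } I=(z,y].\tag{5}$$

For the first layer, $A(I)=s|I|$, so $C=0$ works.

Assume (5) for the current layer. It then also holds for $I=[z,y]$, since including the left endpoint can only increase $f$. By (4) and $f+g\le b$, both kinds of intervals satisfy

$$A(I)\ \ge\ A(I)/\sigma\ \ge\ g(I)+\varepsilon|I|-(C+1)\Lambda(y).\tag{6}$$

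For each type of layer, we first prove the delay bound with some constant $K$. We then derive (5) for the next layer, if there is one. We write $A'$ for the capacity offered to that next layer.

**Delay in a direct layer.** Suppose the layer has unfinished volume at time $y$. Let $z$ be minimal such that it has unfinished volume throughout $[z,y]$.

The layer uses all capacity offered to it during $[z,y]$. Indeed, if one of its executions is not yet available, then the corresponding test is available in the same or an earlier layer. By the minimality of $z$, all volume that the layer processes during $[z,y]$ or still holds at time $y$ was released in $[z,y]$.

Hence $A([z,y])\le g([z,y])$. Now (6) gives $y-z\le K\Lambda(y)$ with $K=(C+1)/\varepsilon$.

**Capacity after a direct layer.** During $I=(z,y]$, the layer works only on jobs released in $I$ or in $[z-K\Lambda(z),z]$. By (4),

$$A'(I)\ge A(I)-g(I)-(vK+1)\big(\Lambda(y)+\delta|I|\big).$$

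We require $\delta(vK+1)\le\varepsilon$. Since $\sigma\ge1$, (5) yields

$$A'(I)/\sigma\ge(\theta-\varepsilon)|I|-f(I)-g(I)-(C+vK+1)\Lambda(y).$$

This is (5) for the next layer.

**Delay in a group.** Let $\lambda$ be the price that the group passes to BATCH, so that $\sigma=\Phi(\lambda)$. Here $x\ge c$, and hence $\Lambda\ge w$. Note that $g(I_q)=\rho(J_q)$. Since $a_q\le s|I_q|$ and $\sigma\ge1$, the choice of $\gamma$ gives

$$B_q\ge a_q/\sigma-\tfrac\varepsilon2|I_q|.\tag{7}$$

Let $K_1=2(C+2)/\varepsilon$. Call window $I_q$ *long* if $|I_q|>K_1\Lambda(\tau_q)$, and *short* otherwise. Window $I_0$ is short.

For a long window, (6) and (7) give $B_q\ge\rho(J_q)+\Lambda(\tau_q)$. By Lemma 1, $W_q\le\sigma B_q=(1-\gamma)a_q$. Also $w\le B_q\le(1-\gamma)a_q$. So (1) gives $a_{q+1}=(1-\gamma)a_q$.

For a short window, (1), (4) and $W_q\le3\rho(J_q)$ give $a_{q+1}\le K_2\Lambda(\tau_q)$, where $K_2=\max\{3(vK_1+1),\,sK_1\}$.

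Now let $\tau_q\le y<\tau_{q+1}$, and let $I_l$ be the last short window with $l\le q$. The windows $I_{l+1},\dots,I_q$ are long, so

$$A((\tau_l,y])\le a_{l+1}+\dots+a_{q+1}\le\frac{a_{l+1}}\gamma\le\frac{K_2}\gamma\big(\Lambda(y)+\delta(y-\tau_l)\big).$$

We require $\delta K_2/\gamma\le\varepsilon/2$. Comparing with (6), we obtain

$$y-\tau_l\le K_3\Lambda(y),\qquad\text{where } K_3=\frac2\varepsilon\Big(\frac{K_2}\gamma+C+1\Big).$$

By (4), we also have $|I_l|\le K_1\Lambda(\tau_l)\le K_1(1+K_3)\Lambda(y)$. With $K=K_3+K_1(1+K_3)$, it follows that

$$\big|I_q\cup(\tau_q,y]\big|\le K\Lambda(y).\tag{8}$$

Every job of the group that is unfinished at time $y$ was released in $I_q\cup(\tau_q,y]$. So (8) proves the delay bound. Taking $y=\tau_q$ also shows that $|I_q|\le K\Lambda(\tau_q)$ for every $q$.

**Capacity after a group.** If there is a next layer, then its price is $\lambda\ge1$. For every $q$,

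$$A'(I_{q+1})=a_{q+1}-W_q\ \ge\ \lambda\big(B_q-g(I_q)\big).\tag{9}$$

If $g(I_q)\le B_q$, this follows from Lemma 1, because $a_{q+1}\ge\sigma B_q$. Otherwise the right side is negative and the left side is not.

Fix $I=(z,y]$ and put $\Lambda^*=\Lambda(y)+\delta|I|$. By (4), this bounds $\Lambda$ on $[z,y]$. Let $I'$ be the union of all windows $I_q$ with $I_q\cup I_{q+1}\subseteq I$. It is a possibly empty subinterval of $I$.

The rest of $I$ is covered by at most two intervals: a window ending in $[z,y]$, and the interval in (8). Hence $|I'|\ge|I|-2K\Lambda^*$. We sum (9) over the windows in $I'$ and apply (7) and (5):

$$\begin{aligned}
A'(I)/\lambda&\ge\big(\theta-\tfrac\varepsilon2\big)|I'|-f(I')-g(I')-C\Lambda^*\\
&\ge\big(\theta-\tfrac\varepsilon2\big)|I|-f(I)-g(I)-(C+2sK)\Lambda^*.
\end{aligned}$$

We require $\delta(C+2sK)\le\varepsilon/2$ and obtain

$$A'(I)/\lambda\ge(\theta-\varepsilon)|I|-f(I)-g(I)-(C+2sK)\Lambda(y).$$

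This is (5) for the next layer, and the induction is complete. The lemma holds with the largest of the at most $2k+1$ constants $K$. ∎
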